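\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{pb}{Problem}

\title{A square-root bound on the worst case complexity of\\ Policy Iteration for deterministic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy Iteration (PI), also called switch-all strategy improvement, is the classical method for solving Markov Decision Processes and their two-player extensions. When the improving player has $n$ states with $k$ actions each, the best general bound on its number of iterations has been of order $k^n/n$ since Mansour and Singh (1999), barely less than the number of policies. We determine the true order of growth for deterministic discounted games, the class to which mean-payoff and parity games reduce. On a game with $N$ states in total, PI stops within $N^{O(1)}(2\sqrt k)^n$ iterations, whatever the rewards and the discount factor, and within $N^{O(1)}\,1.71^n$ iterations if $k=2$. We also construct games with $O(nk)$ states on which it needs $(\Omega(k))^{n/2-2}$ iterations. The base of the exponential is therefore $\Theta(\sqrt k)$.
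\end{abstract}

\section{Introduction}

In a deterministic discounted game, two players move a token along the edges of a weighted directed graph. One maximizes the discounted sum of the weights and the other minimizes it. Deterministic Markov Decision Processes (MDPs) are the one-player case. Mean-payoff and parity games reduce to the case of a discount factor close to one~\cite{ZP96,Pur95}.

The classical algorithm for all these problems is Policy Iteration (PI)~\cite{How60,HK66}. It evaluates a policy of the maximizer against a best response, lets every state switch to the action that looks best under this evaluation, and repeats. If the maximizer has $n$ states with $k$ actions each, there are $k^n$ policies. How many of them can one run visit?

Mansour and Singh~\cite{MS99} proved an $O(k^n/n)$ bound, and Hollanders, Gerencs\'er, Delvenne and Jungers~\cite{HGDJ} sharpened it to $(\frac{k}{k-1}+o(1))\,k^n/n$. Their arguments apply to games as well as to MDPs. It is also shown in~\cite{HGDJ} that these arguments can give nothing better, so that progress requires further properties of PI. Better bounds are known for a fixed discount factor~\cite{HMZ13} and for small integer rewards~\cite{ACSS24}. For one-player deterministic problems, Goenka et al.~\cite{Goe22} obtained the base $1.62$ when $k=2$ and the base $(1+o(1))k/e$ for large $k$. For two-player games with arbitrary rewards, we know of no earlier bound with a base below $k$.

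Exponential lower bounds are due to Friedmann~\cite{Fri11} for games, to Fearnley~\cite{Fea10} for MDPs, and to Zhong and Ye~\cite{ZY26} for deterministic MDPs. These constructions are binary counters, and their base does not grow with $k$. Much faster algorithms of a different kind have recently been announced for mean-payoff games~\cite{Ope26,Exp26}, but they do not bear on the length of a run of PI.

We show that for deterministic games the right base is $\Theta(\sqrt k)$. In Section~\ref{sec:upper} we bound the number of iterations by $N^{O(1)}c_k^{\,n}$, where $N$ is the total number of states and
\[
c_2<1.71,\qquad c_k<k,\qquad c_k\le 2\sqrt k\qquad (k\ge2).
\]
The bound does not depend on the rewards or on the discount factor. In Section~\ref{sec:lower} we give, for every $k\ge 7$, games with $O(nk)$ states on which the base is at least $\sqrt{(k-1)/5}$.

The starting point is Proposition~5 of~\cite{HGDJ}, by which at most $(k-1)^d$ steps share a given set of $d$ improvable states. In Section~\ref{sec:anchor} we prove a complementary count of roughly $k^{n-d}$ steps. The smaller of the two is at most about $k^{n/2}$. To make both counts available at once, we disregard improvements below a threshold that changes from step to step.

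Several ingredients come from earlier work. Identifying a policy by the number of improving actions at each state is the refined index of G\"artner, Morris and R\"ust~\cite{GMR08}. Balancing such a count against the number of policies that a step rules out is the method of~\cite{MS99}. It gave the base $1.72$ for a randomized variant of PI in~\cite{MS99}, and the base $O(\sqrt{k\log k})$ for another randomized variant in~\cite{TK19}. The separate treatment of paths and cycles follows Post and Ye~\cite{PY15}, and the use of a single play as a certificate appears in~\cite{Goe22}. Lemma~\ref{lem:window} is a form of a lemma of Goemans, published by Radzik~\cite{Rad92}. The lower bound uses Friedmann's idea of keeping a state from a valuable switch by offering it a stream of minor ones.

\section{Problem statement}\label{sec:problem}

\begin{defi}[Game]
A \emph{game} is a directed graph on $N\ge2$ states, with a real reward $r(s,u)$ on each edge and a discount factor $\gamma\in(0,1)$. Loops are allowed, parallel edges are not, and every state has a successor. The successors of a state are its \emph{actions}. There are $n$ \emph{Max states}, each with at most $k$ actions, where $k\ge2$. The other states are \emph{Min states} and may have any number of actions.
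\end{defi}

\begin{defi}[Policy and value]
A \emph{policy} $\pi$ selects an action at each Max state. Its \emph{value} $v^\pi$ is the unique solution of
\begin{equation}\label{eq:bellman}
v(s)=\begin{cases} r(s,\pi(s))+\gamma v(\pi(s)) & \text{at Max states,}\\
\min_u\big(r(s,u)+\gamma v(u)\big) & \text{at Min states.}\end{cases}
\end{equation}
Equivalently, $v^\pi(s)$ is the least discounted reward of the play from $s$, over all stationary choices at the Min states.
\end{defi}

\begin{defi}[Gain and response]
The \emph{gain} of an edge is $g^\pi(s,u)=r(s,u)+\gamma v^\pi(u)-v^\pi(s)$. It is nonnegative if $s$ is a Min state. A \emph{response} to $\pi$ is a map $f$ that sends every state to a successor along an edge of gain zero, and that equals $\pi$ on the Max states. One exists by~\eqref{eq:bellman}.
\end{defi}

\begin{defi}[Policy Iteration]
PI starts from any policy $\pi_0$. At step $i$, every Max state that has an action of positive gain under $\pi_i$ switches to an action of largest gain, with ties broken arbitrarily. The other states keep their action. The result is $\pi_{i+1}$. The run ends at the first policy $\pi_m$ at which no state switches, and $m$ is its \emph{length}.
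\end{defi}

\begin{pb}
Determine how the largest possible length grows with $n$ and $k$.
\end{pb}

We use the following standard comparison.

\begin{lem}\label{lem:compare}
Let $\pi,\sigma$ be policies, let $f$ be a response to $\pi$, and put $D=v^\sigma-v^\pi$.
\begin{enumerate}
\item[(a)] If $g^\pi(s,\sigma(s))\ge0$ at all Max states, then $D\ge0$, and $D(s)\ge g^\pi(s,\sigma(s))$ at all Max states.
\item[(b)] Let $Y$ be a set of states such that $\sigma$ maps its Max states into $Y$ and $f$ maps its Min states into $Y$. If $\eta\ge0$ and $g^\pi(s,\sigma(s))\le\eta$ at the Max states of $Y$, then $D\le\eta/(1-\gamma)$ on $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:bellman}, $D(s)=g^\pi(s,\sigma(s))+\gamma D(\sigma(s))$ at Max states, and $D(s)=\min_u(g^\pi(s,u)+\gamma D(u))$ at Min states. In case (a) all these gains are nonnegative, so $\min D\ge\gamma\min D$, and both claims follow. In case (b), taking $u=f(s)$ gives $\max_Y D\le\eta+\gamma\max_Y D$.
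\end{proof}

From now on we fix a run $\pi_0,\dots,\pi_m$ and write $v_i$ and $g_i$ for the value and the gains of $\pi_i$. By Lemma~\ref{lem:compare}(a), $v_{i+1}\ge v_i$ and $v_{i+1}\ne v_i$.

\section{Two ways of counting steps}\label{sec:anchor}

\begin{defi}[Fast actions]
For $0\le i<m$, let
\[
\delta_i=\|v_{i+1}-v_i\|_\infty,\qquad \eta_i=N(1-\gamma)\,\delta_i .
\]
An action of a Max state is \emph{fast} at step $i$ if its gain under $\pi_i$ exceeds $\eta_i$. Let $\rho_i(s)$ be the number of fast actions of $s$. The vector $\rho_i\in\{0,\dots,k-1\}^n$ is the \emph{profile} of the step. We put
\[
S_i=\{s:\rho_i(s)>0\},\qquad P_i=\prod_s(\rho_i(s)+1).
\]
\end{defi}

The first count rests on the following property. At each step, some state improves to a value that cannot be exceeded by changing the actions at the other states of $S_i$.

\begin{prop}[Anchor]\label{prop:anchor}
For every step $i$ there is a state $s_i$ such that:
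\begin{enumerate}
\item[(a)] $v_{i+1}(s_i)>v_i(s_i)$, and $s_i\in S_i$ unless $S_i$ is empty;
\item[(b)] every policy $\sigma$ that agrees with $\pi_{i+1}$ outside $S_i\setminus\{s_i\}$ satisfies $v^\sigma(s_i)\le v_{i+1}(s_i)$.
\end{enumerate}
\end{prop}

\begin{proof}
If $S_i$ is empty, any state whose value increases will do. Assume that it is not. Let $f$ be a response to $\pi_{i+1}$ and let $\Delta=v_{i+1}-v_i$. Every state satisfies
\begin{equation}\label{eq:delta}
\Delta(s)=g_i(s,f(s))+\gamma\Delta(f(s)),\qquad g_i(s,f(s))\ge0 .
\end{equation}
Summing over a cycle $C$ of $f$ gives
\[
\sum_{s\in C}g_i(s,f(s))=(1-\gamma)\sum_{s\in C}\Delta(s)\le\eta_i .
\]
At a Max state, $g_i(s,f(s))$ is the largest gain available. Hence no cycle of $f$ meets $S_i$.

Start from a state of $S_i$ and iterate $f$. The orbit ends in a cycle, so it has a last state in $S_i$. Call it $s_i$. By~\eqref{eq:delta}, $\Delta(s_i)>\eta_i$, which proves (a).

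The orbit $Y$ of $s_i$ contains no other state of $S_i$. A policy $\sigma$ as in (b) therefore agrees with $\pi_{i+1}$ on $Y$. Lemma~\ref{lem:compare}(b), with $\pi=\pi_{i+1}$ and $\eta=0$, gives $v^\sigma\le v_{i+1}$ on $Y$.
\end{proof}

\begin{cor}\label{cor:mirror}
For every set $S$ of $d$ Max states, at most $Nk^{n-d+1}$ steps have $S_i=S$.
\end{cor}

\begin{proof}
Label such a step by $s_i$ and by the actions of $\pi_{i+1}$ outside $S\setminus\{s_i\}$. There are at most $Nk^{n-d+1}$ labels. Suppose that steps $i<j$ have the same label, and let $s=s_i=s_j$. Proposition~\ref{prop:anchor}(b) at step $i$ gives $v_{j+1}(s)\le v_{i+1}(s)\le v_j(s)$. This contradicts Proposition~\ref{prop:anchor}(a) at step $j$.
\end{proof}

The jumping argument of~\cite{MS99,HGDJ} charges $d$ policies to a step that switches $d$ states. The anchor lets us charge a whole product set.

\begin{cor}[Jumping]\label{cor:jump}
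$\sum_{i<m}P_i\le Nk^{n+1}$.
\end{cor}

\begin{proof}
Let $J_i$ be the set of policies that agree with $\pi_{i+1}$ outside $S_i\setminus\{s_i\}$ and that use, at each $s\in S_i\setminus\{s_i\}$, either $\pi_i(s)$ or a fast action. Then $|J_i|\ge P_i/k$. Every $\sigma\in J_i$ satisfies
\[
v_i(s_i)<v^\sigma(s_i)\le v_{i+1}(s_i).
\]
Indeed, the second inequality is Proposition~\ref{prop:anchor}(b). If $S_i$ is empty, the first holds because $\sigma=\pi_{i+1}$. Otherwise it follows from Lemma~\ref{lem:compare}(a), since all actions of $\sigma$ have nonnegative gain under $\pi_i$ and the one at $s_i$ is fast.

For a fixed state $s$, the intervals $(v_i(s),v_{i+1}(s)]$ are disjoint. So each policy lies in at most $N$ of the sets $J_i$, and $\sum_i|J_i|\le Nk^n$.
\end{proof}

The second count would be immediate if profiles never repeated. They may repeat, because we have disregarded small gains. However, a profile can only recur while the values stay within $N\delta_i$ of $v_i$, and the next lemma shows that the run often leaves this range.

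\begin{lem}\label{lem:window}
There is an integer $W=O(N^6\log N)$, depending only on $N$, with the following property. Whenever $W\le b\le m$, some step $i$ with $b-W\le i<b$ satisfies $\|v_b-v_i\|_\infty>N\delta_i$.
\end{lem}

\begin{proof}
Let $\Lambda$ be the least positive integer with $2^\Lambda>(2N\Lambda+1)^{2N^4}$. Then $\Lambda=O(N^4\log N)$. Put $W=N^2\Lambda$ and suppose that the claim fails for some $b$.

Let $x_i=\sum_s(v_b(s)-v_i(s))$. For $b-W\le i<b$ we have $0<x_i\le N^2\delta_i$, and therefore
\[
x_{i+1}\le x_i-\delta_i\le(1-N^{-2})\,x_i .
\]
Keeping every $N^2$-th term, starting with $x_{b-W}$, gives $\Lambda$ positive numbers, each less than half of the previous one. Their $2^\Lambda$ subset sums are distinct.

Now consider the list of all numbers $\gamma^jr(e)$ and $\gamma^jr(e)/(1-\gamma^l)$, where $e$ is an edge, $0\le j<N$ and $1\le l\le N$. It has at most $2N^4$ entries. The play of a response is a path followed by a cycle, so every $v_i(s)$ is the sum of a sublist. Each $x_i$ is thus a combination of the list with integer coefficients in $[-N,N]$, and each subset sum is a combination with integer coefficients in $[-N\Lambda,N\Lambda]$. There are at most $(2N\Lambda+1)^{2N^4}<2^\Lambda$ such combinations, a contradiction.
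\end{proof}

\begin{prop}\label{prop:profiles}
There is a set $I$ of $\lfloor m/W\rfloor$ steps whose profiles are pairwise distinct.
\end{prop}

\begin{proof}
For each of $b=W,2W,\dots,\lfloor m/W\rfloor W$, put into $I$ one step given by Lemma~\ref{lem:window}. Values do not decrease, so any two steps $i<j$ of $I$ satisfy $\|v_j-v_i\|_\infty>N\delta_i$.

Suppose that $\rho_i=\rho_j$. Under $\pi_j$, each Max state $s$ has at least $\rho_j(s)+1$ actions of nonnegative gain, namely the fast ones and the current one. One of them is not fast at step $i$. Let $\sigma$ use such an action at every Max state. Lemma~\ref{lem:compare}(a) for $\pi_j$, and Lemma~\ref{lem:compare}(b) for $\pi_i$ with $Y$ the set of all states, give
\[
v_j\le v^\sigma\le v_i+\frac{\eta_i}{1-\gamma}=v_i+N\delta_i .
\]
This is a contradiction.
\end{proof}

\section{Main result: a square-root upper bound}\label{sec:upper}

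\begin{thm}\label{thm:upper}
Every run of PI has length $O(kN^7\log N)\cdot c_k^{\,n}$, where
\[
c_k=\min\Bigg\{2\sqrt k,\ \ \inf_{x>0}\Big(\sum_{j=1}^k(k/j)^x\Big)^{1/(1+x)}\Bigg\}
\]
and the implied constant is absolute. In particular $c_k<k$ for all $k\ge2$, and $c_2\le5^{1/3}<1.71$.
\end{thm}

\begin{proof}
Take $I$ from Proposition~\ref{prop:profiles}. Since $m<W(|I|+1)$, it suffices to show that $|I|\le Nk\,c_k^{\,n}$. We treat the two terms of the minimum in turn.

\textbf{Counting by sets of states.} Fix a set $S$ of $d$ Max states. There are $(k-1)^d$ profiles with support $S$, so at most $k^d$ steps of $I$ have $S_i=S$. By Corollary~\ref{cor:mirror}, their number is also at most $Nk^{n-d+1}$. It is therefore at most the geometric mean $\sqrt{Nk^{n+1}}$. Summing over the $2^n$ sets gives
\[
|I|\le\sqrt{Nk}\,(2\sqrt k)^n .
\]

\textbf{Counting by profiles.} Let $x>0$. The profiles in $I$ are distinct, so
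\[
\sum_{i\in I}P_i^{-x}\le\Big(\sum_{j=1}^kj^{-x}\Big)^n .
\]
H\"older's inequality and Corollary~\ref{cor:jump} now give
\[
|I|\le\Big(\sum_{i\in I}P_i\Big)^{\frac{x}{1+x}}\Big(\sum_{i\in I}P_i^{-x}\Big)^{\frac1{1+x}}
\le Nk\,\Big(\sum_{j=1}^k(k/j)^x\Big)^{\frac n{1+x}} .
\]
Finally, $x=1$ shows that $c_k^2\le k\sum_{j\le k}1/j<k^2$, and $x=2$ shows that $c_2^3\le5$.
\end{proof}

The bound is uniform in $\gamma$. It therefore applies when mean-payoff or parity games are solved by running PI on the associated discounted game.

The variant of PI studied in~\cite{HGDJ} lets every improvable state switch to an arbitrary action of positive gain. The theorem extends to this variant whenever no cycle of a response met during the run contains a Max state. In that case, replace $\eta_i$ by $0$. The proofs of Proposition~\ref{prop:anchor} and its corollaries still apply, and the proof of Proposition~\ref{prop:profiles} shows that all profiles are distinct. Hence $m\le Nk\,c_k^{\,n}$.

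\section{The square root is tight}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $k\ge7$ and $n\ge5$. There is a game with at most $n$ Max states, at most $k$ actions per state and at most $n(k+1)+1$ states in total, on which PI has a run of length at least
\[
\Big\lfloor\frac{k+3}5\Big\rfloor^{\lfloor(n-3)/2\rfloor}.
\]
\end{thm}

The upper bound suggests how to build such a game. The progress of the run must be recorded both in the profile and in the actions of states that have no fast action. We build a counter with two Max states per digit, one for each record.

\subsection*{Networks}

We first pass to a simpler description of games. A \emph{network} consists of nodes and a terminal $\bot$ of value $0$. Each node has an ordered list of actions. An action is an expression $\min\{x_1+w_1,\dots,x_p+w_p\}$, where the $w_j$ are integers and the $x_j$ are the values of distinct other nodes or of $\bot$.

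A policy selects one action per node. It is \emph{grounded} at an integer vector $v$ if the following hold at $v$: each node's value equals its selected expression, the minimum in that expression is attained by a single term, and following these terms leads from every node to $\bot$. An action of $s$ is \emph{improving} if its expression exceeds $v(s)$.

We write $\pi\to\pi'$ if $\pi\ne\pi'$, the policy $\pi$ is grounded at some $v$, and every node $s$ does one of two things:
\begin{itemize}
\item it \emph{moves}: $\pi'(s)$ is the first improving action in its list;
\item it \emph{stays}: $\pi'(s)=\pi(s)$, and all its other actions are strictly smaller than $v(s)$.
\end{itemize}

\begin{lem}\label{lem:realize}
Let $\pi_0\to\dots\to\pi_m$ in a network. There is a game whose Max states are the nodes, with one Min state for each action and one for $\bot$, on which the run of PI from $\pi_0$ begins with $\pi_0,\dots,\pi_m$.
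\end{lem}

\begin{proof}
Let $E$ be the $\alpha$-th action of the node $s$. Create a Min state $u$, entered from $s$ with reward $0$. Give $u$ one edge for each term of $E$, with the constant of that term as its reward, and an edge back to $s$ with reward $1/(\alpha+1)$. Give $\bot$ a loop of reward $0$.

Let $\pi$ be grounded at $v$, and extend $v$ by $v(u)=\min\{E(v),\,v(s)+1/(\alpha+1)\}$. Every edge $(x,y)$ that is available under $\pi$ satisfies $r(x,y)+v(y)\ge v(x)$, and every state has such an edge with equality. Since $\pi$ is grounded, the only cycle of equality edges is the loop at $\bot$. So all other available cycles have positive total reward, and $v(x)$ is the least total reward of a path from $x$ to $\bot$.

As $\gamma\to1$, the discounted reward of a stationary play tends to $+\infty$ if the play ends in a positive cycle, and to its total reward if it ends at $\bot$. Hence $v^\pi\to v$, and the gain of $(s,u)$ tends to
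\[
\min\{E(v)-v(s),\ 1/(\alpha+1)\}.
\]
By integrality this limit is $1/(\alpha+1)$ if the action is improving. It is at most $0$ otherwise, and it is negative if $E(v)<v(s)$. For $\gamma$ close enough to $1$, PI therefore performs each of the $m$ given transitions.
\end{proof}

\subsection*{The counter}

Fix integers $q,L\ge1$. The counter has $L$ digits in $\{0,\dots,q\}$. Its nodes are $A_0,\dots,A_L$, then $B_1,\dots,B_L$, and two \emph{clocks} $C_0,C_1$. Their values are written $a_j$, $b_j$ and $c_\phi$. We let $B_{L+1}=\bot$, so $b_{L+1}=0$.

Informally, $B_j$ holds the $j$-th digit in its action. The node $A_j$ keeps $B_j$ from advancing. It could always make a large improvement, but it keeps following the two clocks, which take the lead in turn. Once its digit has reached $q$, the node $A_j$ is used instead to hold the old value of the counter during the next carry.

Put
\[
h_j=(40q)^{j+1},\qquad p_0=0,\qquad p_j=(8q+2)h_j\quad(j\ge1).
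\]
For $1\le j\le L$ define the expressions
\begin{align*}
R_j(0)&=b_{j+1},\\
R_j(e)&=\min\{\,b_{j+1}+eh_j,\ \ a_j-(4e-2)h_j\,\}\qquad(1\le e\le2q),\\
R_j(2q+1)&=a_j-p_j ,
\end{align*}
and let $R_{L+1}(1)=b_{L+1}+h_{L+1}$. The lists of actions are as follows.

\textbf{Node $B_j$.} The list is $R_j(0),R_j(2),\dots,R_j(2q)$.

\textbf{Node $A_j$.} The list has three parts, in this order.
\begin{enumerate}
\item The action of \emph{level} $0$, which is $b_{j+1}-h_j/2$.
\item If $j\ge1$, two \emph{twin} actions for each level $\ell=1,\dots,2q$, namely
\[
4\ell h_j+\min\{\,c_\phi,\ \ b_{j+1}+(\ell-\tfrac12)h_j\,\},\qquad\phi\in\{0,1\}.
\]
The twin $\phi=0$ comes first if $\ell$ is odd, and the twin $\phi=1$ comes first if $\ell$ is even.
\item The \emph{parking} actions $R_{j+1}(e)+p_j$ for $e=1,3,\dots,2q+1$. For $j=L$ only $e=1$ is present.
\end{enumerate}

\textbf{Clock $C_\phi$.} Let $\epsilon_{t,\phi}$ be $1$ if $t\equiv\phi\pmod2$ and $0$ otherwise. Action number $t$ is
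\[
a_0+2(t-1)+\epsilon_{t,\phi}\quad(t=1,2,3),\qquad b_1+2(t-4)+\epsilon_{t,\phi}\quad(t=4,5,6).
\]
These actions are listed in the order $1,4,2,5,3,6$.

There are $2L+3$ nodes, each with at most $5q+2$ actions. In our run both clocks always use the same action number $t$. We write $T=a_0$ if $t\le3$ and $T=b_1$ otherwise. Then $T\le c_\phi\le T+5$. The clock with $\phi\equiv t \pmod 2$ \emph{leads} by one, and the other \emph{trails}.

\subsection*{The behaviour of one digit}

Let $j\ge1$ and suppose that $A_j$ uses an action of level $\ell$ and has the value of that action. We say that $A_j$ \emph{waits} at level $\ell$ if $\ell\ge1$, its action reads the trailing clock, and
\[
0\le T-b_{j+1}-(\ell-1)h_j\le h_j/4 .
\]
We say that $A_j$ is \emph{full} at level $\ell$ if $T-b_{j+1}=\ell h_j$.

\begin{lem}\label{lem:digit}
Suppose that $A_j$ waits or is full at level $\ell$.
\begin{enumerate}
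\item[(a)] If $e\le\ell$, then $R_j(e)=b_{j+1}+eh_j$, attained by a single term. If $e>\ell$, then $R_j(e)\le b_{j+1}+(\ell-\frac52)h_j$.
\item[(b)] If $A_j$ waits, its value is attained by the clock term alone, and its first improving action is the twin of its current one.
\item[(c)] If $A_j$ is full, its value is attained by the term in $b_{j+1}$ alone, and no action of level at most $\ell$ is improving. If moreover $\ell<2q$, its first improving action is the first twin of level $\ell+1$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases
\begin{equation}\label{eq:range}
(5\ell-1)h_j\le a_j-b_{j+1}\le(5\ell-\tfrac12)h_j .
\end{equation}
So the term $a_j-(4e-2)h_j$ is at least $b_{j+1}+(e+1)h_j$ if $e\le\ell$, and at most $b_{j+1}+(\ell-\frac52)h_j$ if $e>\ell$. For $e=2q+1$ this term is $R_j(e)$ itself. This proves (a).

An action of level $\ell'$ never exceeds $b_{j+1}+(5\ell'-\frac12)h_j$. By~\eqref{eq:range}, the actions of level below $\ell$ are not improving. If $A_j$ waits, both clocks are below $b_{j+1}+(\ell-\frac12)h_j$, because $h_j/4>5$. The twin then has value $a_j+1$, which proves (b).

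If $A_j$ is full, both clocks are above $b_{j+1}+(\ell-\frac12)h_j$, so every action of level $\ell$ has value $a_j$. Those of level $\ell+1$ have value at least $b_{j+1}+(5\ell+4)h_j>a_j$. This proves (c).
\end{proof}

Let $d\in\{0,\dots,q\}^L$, with $d_1$ the least significant digit, and set $d_0=q$ and $d_{L+1}=0$. Define
\[
\beta_j=\sum_{l=j}^L2d_lh_l\quad(1\le j\le L+1),\qquad H_j=\beta_\nu+h_\nu\quad(0\le j\le L),
\]
where $\nu$ is the least index above $j$ with $d_\nu<q$. Since $\sum_{l<j}2qh_l\le h_j/4$, we have
\begin{equation}\label{eq:scales}
0\le\beta_1-\beta_j\le h_j/4,\qquad H_j\ge\beta_{j+1}+\tfrac34h_{j+1}.
\end{equation}

\emph{Position} $j$ consists of $A_j$ and, if $j\ge1$, of $B_j$. It is \emph{at rest} for $d$ if:
\begin{itemize}
\item for $j\ge1$, the node $B_j$ uses $R_j(2d_j)$ and $b_j=\beta_j$;
\item if $d_j<q$, the node $A_j$ waits at level $2d_j+1$;
\item if $d_j=q$, the node $A_j$ uses the parking action $e=2d_{j+1}+1$ and $a_j=H_j+p_j$.
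\end{itemize}
When $b_{j+1}=\beta_{j+1}$, the inequality required for waiting reads $0\le T-\beta_j\le h_j/4$.

Let $\mathcal P_j$ be the following statement: $b_j=\beta_j$, the expression $R_j(2d_j+1)$ equals $H_{j-1}$ and is attained by a single term, and $R_j(e)\le\beta_j-h_j/2$ for all other odd $e$. Note that $\mathcal P_{L+1}$ always holds.

\begin{lem}\label{lem:rest}
Let $0\le j\le L$. Suppose that $\mathcal P_{j+1}$ holds and that position $j$ is at rest. Then each node of position $j$ has the value of its action, attained by a single term. A waiting node moves to its twin and the other nodes stay. If $j\ge1$, then $\mathcal P_j$ holds.
\end{lem}

\begin{proof}
If $d_j<q$, then $H_{j-1}=\beta_j+h_j$, and all claims follow from Lemma~\ref{lem:digit} with $\ell=2d_j+1$.

Let $d_j=q$. By $\mathcal P_{j+1}$, the action of $A_j$ equals $H_j+p_j$ and its other parking actions are smaller. Its level actions are at most $\beta_{j+1}+10qh_j$, which is less than $H_j$ by~\eqref{eq:scales}. So $A_j$ stays.

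If $j\ge1$ and $1\le e\le2q$, the second term of $R_j(e)$ is at least $H_j+4h_j$, which exceeds the first term. Hence $R_j(e)=\beta_{j+1}+eh_j$ for all $e\le2q$, and $B_j$ stays. Finally $R_j(2q+1)=H_j=H_{j-1}$, which gives $\mathcal P_j$.
\end{proof}

\subsection*{One increment}

Let $\pi[d]$ be the policy in which all positions are at rest for $d$ and both clocks use action $6$, so that $T=\beta_1$.

\begin{prop}\label{prop:round}
Let $d\ne(q,\dots,q)$ and let $d'$ be its successor in base $q+1$. Then six transitions lead from $\pi[d]$ to $\pi[d']$.
\end{prop}

\begin{proof}
Let $i\ge1$ be the least index with $d_i<q$, and put
\[
\ell=2d_i,\qquad H=\beta_i+h_i,\qquad\beta'=\beta_i+2h_i .
\]
Then $H_j=H$ for all $j<i$, and $\beta'$ is the number $\beta_1$ of $d'$.

We describe six stages, of which stage $0$ is $\pi[d]$. In stage $t\ge1$ the clocks use action $t$. All positions $j>i$ are at rest throughout. The other actions and values are given in the table, where ``parked'' means the same action as in $\pi[d]$.

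\begin{center}
\small
\begin{tabular}{c|c|l|l|l|l}
stage & $T$ & $A_i$ & $B_i$ & $B_j$, $1\le j<i$ & $A_j$, $0\le j<i$\\ \hline
0 & $\beta_1$ & waits at $\ell+1$ & $R_i(\ell)=\beta_i$ & $R_j(2q)=\beta_j$ & parked, $H+p_j$\\
1 & $H$ & full at $\ell+1$ & $R_i(\ell)=\beta_i$ & $R_j(2q)=\beta_j$ & parked, $H+p_j$\\
2 & $H$ & waits at $\ell+2$ & $R_i(\ell)=\beta_i$ & $R_j(2q)=\beta_j$ & parked, $H+p_j$\\
3 & $H$ & waits at $\ell+2$ & $R_i(\ell+2)=\beta'$ & $R_j(2q)=H+4h_j$ & parked, $H+p_j$\\
4 & $\beta'$ & full at $\ell+2$ & $R_i(\ell+2)=\beta'$ & $R_j(0)=\beta'$ & level 0, $\beta'-h_j/2$\\ \hline
5 & $\beta'$ & \multicolumn{4}{l}{positions $1,\dots,L$ at rest for $d'$; \ $A_0$ at level 0, with value $\beta'-h_0/2$}
\end{tabular}
\end{center}

We check that these values satisfy the equations, that each stage is grounded, and that it leads to the next one.

\textbf{Positions above $i$.} In every stage $\beta_1\le T\le\beta'$. Applying~\eqref{eq:scales} to $d$ and to $d'$ gives $0\le T-\beta_j\le h_j/4$ for all $j>i$. Lemma~\ref{lem:rest}, used for $j=L,\dots,i+1$, shows that these positions only exchange twins and that $\mathcal P_{i+1}$ holds.

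\textbf{Clocks.} In stages $0,1,2$ we have $a_0>b_1+5$, and in stages $3,4,5$ we have $b_1>a_0+5$. Given the order of their lists, both clocks move in stage $t$ to action $t+1$.

A waiting node moves to the leading clock, which trails in the next stage. We will see that even levels $\ell\ge2$ are entered only from stage $1$, hence through $C_1$, and that odd levels are entered only from stage $4$, hence through $C_0$. These clocks also trail in the next stage. So every node listed as waiting reads the trailing clock.

\textbf{Stage 0.} Lemma~\ref{lem:rest} applies to all positions. Only the clocks and the waiting nodes move.

\textbf{Stage 1.} Now $T-b_{i+1}=(\ell+1)h_i$, so $A_i$ is full and moves to level $\ell+2$. By Lemma~\ref{lem:digit}(a), $B_i$ stays and $\mathcal P_i$ holds. By Lemma~\ref{lem:rest}, all nodes of the positions $j<i$ stay.

\textbf{Stage 2.} By Lemma~\ref{lem:digit}(a) at level $\ell+2$, the node $B_i$ moves to $R_i(\ell+2)$, and $\mathcal P_i$ still holds. Again all nodes of the positions $j<i$ stay.

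\textbf{Stage 3.} By Lemma~\ref{lem:digit}(a), $B_i$ stays and $R_i(\ell+1)=H$. It follows that $a_j=H+p_j$ satisfies the equation of $A_j$ for every $j<i$.

The table gives $b_{j+1}\ge H+h_{j+1}$ for $0\le j<i$. For $1\le j<i$, the expression $R_j(2q)$ is thus attained by its second term alone, which is $H+4h_j$. The same inequality gives $b_{j+1}>b_j$ for $1\le j<i$, and $b_{j+1}-h_j/2>H+p_j$ for $0\le j<i$. So every node of the positions $j<i$ moves to the first action of its list.

\textbf{Stage 4.} For $1\le j\le i$, the node $B_j$ uses $R_j(2d'_j)$ and $A_j$ is full at level $2d'_j$. By Lemma~\ref{lem:digit}, $B_j$ stays, and $A_j$ moves to level $2d'_j+1$ if $d'_j<q$.

The remaining case is $j=i$ and $d'_i=q$. Then $\beta_{i+1}<a_i<\beta_{i+1}+10qh_i$, and no level action is improving. By $\mathcal P_{i+1}$ and~\eqref{eq:scales}, the parking action $e=2d_{i+1}+1$ is improving. The other parking actions are at most $\beta_{i+1}-h_{i+1}/2+p_i<\beta_{i+1}$. So $A_i$ moves to its rest action for $d'$.

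Finally, Lemma~\ref{lem:digit}(a) at position $1$ gives $R_1(e)\le\beta'-h_1<a_0$ for all odd $e$. So $A_0$ stays.

\textbf{Stage 5.} Lemma~\ref{lem:rest} applies to the positions $L,\dots,1$ and gives $\mathcal P_1$ for $d'$. The only improving action of $A_0$ is therefore the parking action $e=2d'_1+1$. The next policy is $\pi[d']$.

\textbf{Groundedness.} We have seen that each value is attained by a single term. Waiting nodes point to clocks, and clocks point to $A_0$ or $B_1$. Every other node points to $\bot$ or to a node that is not waiting, and it points forward in the order $A_0,B_1,A_1,\dots,B_L,A_L,\bot$. So these terms lead to $\bot$ from every node.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $q=\lfloor(k-2)/5\rfloor$ and $L=\lfloor(n-3)/2\rfloor$. The network has at most $n$ nodes, with at most $k$ actions each. Starting from $\pi[0,\dots,0]$, Proposition~\ref{prop:round} gives
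\[
6\big((q+1)^L-1\big)\ge(q+1)^L
\]
consecutive transitions. Lemma~\ref{lem:realize} turns them into steps of PI on a game with at most $n+nk+1$ states, in which every Min state has at most three actions.
\end{proof}

\section{Limits of the approach}

Theorem~\ref{thm:upper} does not cover MDPs or games with random transitions. The obstacle is Proposition~\ref{prop:anchor}. A random play can return from every state of $S_i$ to all the others, and then there is no last one to serve as an anchor.

For $k=2$, Hansen and Zwick conjectured a Fibonacci bound on a combinatorial relaxation of PI~\cite{Han12}. Its exact form is false~\cite{GHDJ}, but the corresponding base $1.618\ldots$ is an upper bound for deterministic MDPs~\cite{Goe22}. Our base $1.71$ for games does not reach it. For large $k$, we have determined the base only up to a constant factor, between about $\sqrt{k/5}$ and $2\sqrt k$. Finally, we do not claim Theorem~\ref{thm:lower} for the narrower class of parity games.

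\section{Summary}

Theorem~\ref{thm:upper} shows that on deterministic two-player games of polynomial size, PI visits an exponentially small fraction of the $k^n$ policies, for every $k\ge2$ and independently of the rewards and the discount factor. The base of the exponential is below $1.71$ for $k=2$ and at most $2\sqrt k$ in general. Theorem~\ref{thm:lower} shows that it is at least $\sqrt{(k-1)/5}$ for $k\ge7$. Up to a constant factor per state and a polynomial factor in the size of the game, the longest run therefore has length $k^{n/2}$.

\end{document}
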